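\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\PFFD}{\mathit{PFFD}}

\begin{document}
\title{A Pre-Sorted Online Algorithm for the Bin Packing Problem\\ That Outperforms First Fit Decreasing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pre-sorted online algorithm for the (1-dimensional) bin packing problem receives the items in a non-increasing order of size and must pack each item before seeing the next. Since 1973 the best known asymptotic approximation ratio in this class has been the ratio $\frac{11}{9}\approx 1.222$ of First Fit Decreasing. Fujiwara, Atsumi, and Yamamoto [arXiv 2025] ask whether it can be improved when the number of open bins is unbounded. In this paper we answer the question affirmatively. We give a deterministic pre-sorted online unbounded space algorithm that runs in $O(n\log n)$ time and has asymptotic approximation ratio $\frac76\approx 1.167$. Next, we raise the lower bound for the class from $\frac{54}{47}\approx 1.149$ to $\frac{52}{45}\approx 1.156$, for randomized algorithms as well. The best possible ratio is thus determined to within $\frac1{90}$.
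\end{abstract}

\section{Introduction}

In the bin packing problem, items with sizes in $(0,1]$ are to be placed in as few bins of capacity one as possible. For an item sequence $I$, let $ALG(I)$ be the number of bins that an algorithm $ALG$ uses, and let $OPT(I)$ be the least possible number. The standard measure of quality is the \emph{asymptotic approximation ratio}
\[
R_{ALG}=\lim_{m\to\infty}\sup\Bigl\{\frac{ALG(I)}{OPT(I)}\Bigm| OPT(I)\ge m\Bigr\}.
\]
For a randomized algorithm, $ALG(I)$ denotes the expected number of bins.

Many heuristics sort the items and then make a single pass from the largest to the smallest. Following Fujiwara, Atsumi, and Yamamoto~\cite{FAY25}, we call an algorithm \emph{pre-sorted online} if it packs each item irrevocably during such a pass, with no knowledge of the later items. The best known example is $FFD$ (First Fit Decreasing), which puts each item into the earliest bin with enough room. Johnson proved $R_{FFD}=\frac{11}{9}$ in 1973~\cite{Joh73}.

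The paper~\cite{FAY25} compares this class with the class of \emph{max-min} algorithms, which may take the next item from either end of the sorted sequence. It also distinguishes \emph{bounded space} algorithms, which keep a constant number of bins open, from \emph{unbounded space} algorithms. It settles the pre-sorted online bounded space case. With unbounded space, however, its upper bound for both classes is still that of $FFD$, and its closing section asks whether any pre-sorted online algorithm does better. We show that one does, by a margin that is close to the largest possible.

\begin{table}[ht]
\centering
\caption{Bounds on the best possible asymptotic approximation ratio of unbounded space algorithms.}
\label{tab}
\medskip
\begin{tabular}{l|l|cc}
type & bound & previous & this paper\\ \hline\hline
pre-sorted online & upper & $11/9\approx1.222$ \cite{Joh73} & $7/6\approx1.167$ (Thm.~\ref{thm:upper})\\
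 & lower & $54/47\approx1.149$ \cite{BBG12} & $52/45\approx1.156$ (Thm.~\ref{thm:lower})\\ \hline
max-min & upper & $11/9\approx1.222$ \cite{Joh73} & $7/6\approx1.167$ (Thm.~\ref{thm:upper})
\end{tabular}
\end{table}

\subsection{Our Contribution}

(I)~We present a deterministic pre-sorted online unbounded space algorithm $\PFFD$ (Patient First Fit Decreasing) and prove $R_{\PFFD}=\frac76$ (Theorem~\ref{thm:upper}). No restriction is placed on the item sizes, and the running time is $O(n\log n)$ for $n$ items. Every pre-sorted online algorithm is a max-min algorithm, so the upper bound for max-min unbounded space algorithms improves as well (see Table~\ref{tab}).

The algorithm is First Fit with one change: certain bins decline an item that fits and wait until two smaller items fit. Waiting wastes space if the sequence ends early, and the waste caused in different size ranges can add up. The algorithm therefore lets the larger items limit the amount of waiting among the smaller ones, and it abandons some of its oldest reservations as it proceeds.

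(II)~We prove $R_{ALG}\ge\frac{52}{45}$ for every pre-sorted online algorithm $ALG$, deterministic or randomized (Theorem~\ref{thm:lower}). The bound also holds if each bin may contain at most $k$ items, for every $k\ge5$. For the classic problem, the gap between the lower and upper bounds shrinks from about $0.073$ to $\frac1{90}\approx0.011$. We do not close it.

Both proofs are self-contained and use no computer calculation.

\subsection{Previous Results}

(I)~The analysis of $FFD$ is due to Johnson~\cite{Joh73}; see also~\cite{JDU74}. Its additive constant was determined in~\cite{DLHT13}. Yao~\cite{Yao80} was the first to obtain a ratio below $\frac{11}9$ in polynomial time. Johnson and Garey~\cite{JG85} obtained $\frac{71}{60}\approx1.183$ with Modified First Fit Decreasing, and Fernandez de la Vega and Lueker~\cite{FL81} gave an asymptotic approximation scheme. These three algorithms inspect small items before placing larger ones, so none of them is pre-sorted online.

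We borrow three ideas. Placing two small items, rather than one, next to an item larger than $\frac12$ is the idea of~\cite{JG85}. Reserving space in a fixed fraction of the bins is common for online algorithms on unsorted sequences~\cite{Yao80,LL85,Sei02}. Lowering the weight of an item when a smaller item can fill the gap in its bin is the discounting technique of~\cite{Joh73,JDU74}.

(II)~Csirik, Galambos, and Tur\'an proved a lower bound of $\frac87$ for pre-sorted online algorithms in 1983 (see~\cite{CW98}). Balogh, B\'ek\'esi, and Galambos~\cite{BBG12} raised it to $\frac{54}{47}$. Our lower bound uses their method of weighting the prefixes of one sequence.

\section{The Classic Bin Packing Problem}

Throughout, item sequences are sorted in a non-increasing order, and we identify an item with its size when no confusion can arise. An item is of \emph{class~$k$} if its size lies in $(\frac1{k+1},\frac1k]$. Bins are ordered by the time at which they are opened. The item that opens a bin is its \emph{leader}. We write $O(1)$ for a quantity bounded by an absolute constant.

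\subsection{A Pre-Sorted Online Unbounded Space Algorithm}

Three size ranges receive special treatment:
\[
Q=\Bigl(\frac14,\frac3{10}\Bigr],\qquad M=\Bigl(\frac7{20},\frac25\Bigr],\qquad L=\Bigl(\frac25,\frac12\Bigr].
\]
There are three kinds of bins. An \emph{ordinary} bin refuses no item. A \emph{cautious} bin refuses items larger than $\frac3{10}$. For $p\in\{1,2\}$, a \emph{$p$-patient} bin with leader $y$ refuses items larger than $\frac{1-py}2$ once it contains at least $p$ items. A bin \emph{accepts} an item if the item fits and is not refused.

$\PFFD$ packs each item into the earliest bin that accepts it, and opens a new bin if there is none. Bins are ordinary unless the following rules say otherwise. A \emph{block} is a group of consecutive bins among those to which a rule applies. It is \emph{complete} once it has the prescribed number of bins. The \emph{leader of a block} is the leader of its first bin.

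\begin{description}
\item[Rule 1.] Just before packing the first item of size at most $\frac13$, divide the bins that consist of a single item in $(\frac12,\frac23)$ into blocks of 22. In each complete block, make ten bins 1-patient and one bin cautious.

\item[Rule 2.] The bins with leaders in $L$ form \emph{$L$-blocks} of 7 as they are opened. The sixth and seventh bins of an $L$-block are 1-patient.

\item[Rule 3.] Opening a bin with leader in $M$ creates four \emph{passes}. Completing an $L$-block with leader $b$ creates ten passes. Four of these ten are \emph{late}, and can be used only by items of size at most $\frac{1-b}2$.

\item[Rule 4.] When an item in $Q$ opens a bin and at least three unspent passes can be used by it, it spends three of them. The bin is then ordinary and is called \emph{exempt}. The other bins with leaders in $Q$ form \emph{$Q$-blocks} of 11 as they are opened. Bins 8 to 11 of a $Q$-block are 2-patient, and bins 10 and 11 are called \emph{temporary}. When the $j$-th $Q$-block is completed, the $j$-th temporary bin is \emph{released}, that is, it becomes ordinary.
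\end{description}

Rule~1 guards against the worst case of $FFD$. Rule~4 guards against sequences on which $FFD$ has ratio $\frac{71}{60}$ without any class~1 items. The waiting in Rule~4 is too expensive when an optimal bin holds one class~2 item and two class~3 items, and Rules~2 and~3 compensate for this.

The algorithm is clearly pre-sorted online. It runs in $O(n\log n)$ time if we store, in a balanced tree over the bins, the largest size that each bin accepts.

\subsubsection{The Weights}\label{sec:weights}

Fix a sequence $I$ whose last item $x$ opens a bin, and suppose that $\frac17<x\le\frac12$. We keep these assumptions until the proof of Theorem~\ref{thm:upper}. Our aim is to weight the items so that the bins of $\PFFD$ have average weight at least 60, up to a constant total error, while any set of items that fits in a bin has weight at most 70.

Let $\Lambda$ be the set of sizes of the leaders that are at most $\frac12$. Thus $x=\min\Lambda$.

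\begin{lemma}\label{lem:content}
Consider a bin with leader $y$ of class $k$, and let $z\in\Lambda$.
\begin{enumerate}
\item[(i)] If the bin is ordinary at the end and $z\le1-ky$, it has a $(k+1)$-st item, of size at least $z$.
\item[(ii)] If the bin is $p$-patient at the end and $z\le\frac{1-py}2$, it has a $(p+1)$-st and a $(p+2)$-nd item, both of size at least $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
When a leader of size $z$ arrives, the bin is already open and of its final kind, and all its items have size at least $z$. If it had at most $k$ items in (i), or at most $p+1$ items in (ii), it would accept that leader.
\end{proof}

Let $q_1\ge\dots\ge q_J$ be the leaders of the complete $Q$-blocks. We distinguish three cases.

\begin{description}
\item[Case I:] $J\ge1$ and $q_1+x>\frac12$. Let $\ell$ be the largest index with $q_\ell+x>\frac12$. Set $a=2$ if $2\ell\ge J$, and $a=1$ otherwise.
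\item[Case II:] Case I does not hold, and some $b\in\Lambda\cap M$ satisfies $2b+x>1$.
\item[Case III:] Neither of the above holds.
\end{description}
Outside Case I, set $a=0$. In Cases I and II we have $x>\frac15$. Hence \emph{the presence of any size at most $\frac15$ implies Case III}, a fact that we use repeatedly.

We define a weight $h(y)$ for $y\in\Lambda$, in increasing order of $y$. Put
\[
W(t)=\max\{h(z)\mid z\in\Lambda,\ z\le t\},
\]
where the maximum of the empty set is $0$. For $y$ of class $k$, put $u(y)=W(1-ky)$. Put $v(y)=W(\frac{1-y}2)$ if $y$ is of class~2, and $v(y)=W(\frac12-y)$ if $y$ is of class~3. These quantities depend only on sizes smaller than $y$. The \emph{base weight} is
\[
g(y)=\begin{cases}
\frac{60-u(y)}k, & y\notin L\text{ is of class }k;\\[2pt]
35-\frac5{12}u(y)-\frac13v(y), & y\in L.
\end{cases}
\]
For $y\notin Q\cup M\cup L$, set $h(y)=g(y)$. For $y\in Q$, set
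\[
h(y)=\begin{cases}
20+a, & \text{Case I, } y\ge q_\ell\ \text{(which implies $v(y)=0$)};\\
20, & \text{Case I, } y<q_\ell \text{ and } v(y)=0;\\
20-a, & \text{Case I, } v(y)>0 \text{ and } u(y)=0;\\
15.5, & \text{Case I, } u(y)>0;\\
g(y), & \text{Case II};\\
22-\frac15\max\{v(y),10\}-\frac7{30}u(y), & \text{Case III}.
\end{cases}
\]
Note that $v(y)\ge u(y)$ for $y\in Q$. In Case III, let $\tau$ be the largest of $0$ and the numbers $g(y)-h(y)$ for $y\in\Lambda\cap Q$. In the other cases let $\tau=0$. For $y\in M$, set
\[
h(y)=g(y)-2a+2\tau.
\]
Finally, for $y\in L$, set
\[
h(y)=\begin{cases}
g(y)-\frac56a, & \text{Case I, } \frac{1-y}2\ge q_\ell;\\[2pt]
g(y)-\frac16a, & \text{Case I, } \frac{1-y}2<q_\ell;\\[2pt]
g(y), & \text{Case II};\\[2pt]
g(y)+\frac12\tau+\frac13\max\{v(y)-18,0\}, & \text{Case III}.
\end{cases}
\]

The weights in classes 6, 5, and 4 lie in $\{10\}$, $\{10,12\}$, and $\{12,12.5,15\}$, respectively. In these classes, a size $y$ of class $k$ has weight $\frac{60}k$ exactly when $ky+x>1$. All weights are at least 10. In Case III, a size $y\in \Lambda\cap Q$ satisfies
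\[
g(y)-h(y)=\tfrac15\max\{v(y)-10,0\}-\tfrac1{10}u(y)\le1,
\]
and this difference can be positive only if $u(y)=0$, in which case $h(y)\ge19$. Therefore $\tau\le1$, and
\begin{equation}\label{eq:tau}
\text{if $\tau>0$, some $q\in\Lambda\cap Q$ has $3q+x>1$, $v(q)=10+5\tau$, and $h(q)\ge19$.}
\end{equation}
The next lemma collects the other properties of $h$ that we need.

\begin{lemma}\label{lem:facts}
Let $y,z,b\in\Lambda$, where $b$ is of class~2.
\begin{enumerate}
\item[(F1)] If $y$ is of class~3, then $h(y)\le20+a$. If moreover $y\notin Q$, then $h(y)=20$. If $y\in Q$ and $y+x\le\frac12$, then $h(y)\le20-a$.
\item[(F2)] If $z\le y$ and $4y+z\le1$, then $h(y)\le12.5$ and $h(y)+h(z)\le24$.
\item[(F3)] If $y$ is of class~3 and $3y+z\le1$, then $h(y)\le22-\frac{13}{30}h(z)$. Hence $h(y)\le\frac{53}3$ and $h(y)+h(z)\le30.5$.
\item[(F4)] Outside Case II, if $y\in Q$ and $y+z\le\frac12$, then $h(y)\le22-\frac15h(z)$. Hence $h(y)+h(z)\le34$.
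\item[(F5)] Let $b\le\frac25$. Then $h(b)\le30$ and $h(b)\le32-\frac12u(b)$. If $b\in M$ and $\tau>0$, then $h(b)\le27$. Otherwise $h(b)\le30-\frac12u(b)$.
\item[(F6)] Let $b\in L$. Then $h(b)\le35$ and $h(b)\le35.5-\frac13\min\{v(b),18\}$. If $z\le\frac14$, then $h(b)\le34-\frac7{30}h(z)-\frac5{12}u(b)$.
\item[(F7)] If $x\le\frac16$ and $b\le\frac7{18}$, then $h(b)\le25$.
\item[(F8)] If $z\le\frac{1-b}2$, then $h(b)+h(z)\le50$. If also $b>\frac7{20}$, then $h(b)+h(z)\le50-a$.
\end{enumerate}
\end{lemma}
\begin{proof}
(F1) to (F5) are read off from the definitions. Here we use that in Cases I and II every size at most $\frac14$ has weight 15, that $3y+z\le1$ implies $y<\frac27$, and that in Case III every $b\in \Lambda\cap M$ has $u(b)\ge10$.

For (F6), in all cases $h(b)\le35+\frac\tau2-\frac13\min\{v(b),18\}-\frac5{12}u(b)$. Let $V=W(\frac14)$, so that $V\le\min\{v(b),15\}$. If $V=0$, then $\tau=0$ by~(\ref{eq:tau}). Otherwise $V\ge10+5\tau$, and so $h(b)\le34-\frac7{30}V-\frac5{12}u(b)$. All three claims follow.

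For (F7), we have $u(b)\ge W(\frac29)\ge10$. If $\tau>0$, the size $q$ in~(\ref{eq:tau}) exceeds $\frac5{18}$, and so $u(b)\ge v(q)=10+5\tau$. Thus $h(b)\le30-\frac12(10+5\tau)+2\tau\le25$.

For (F8), first let $b\le\frac7{20}$. Either $h(z)\le20$ and $h(b)\le30$, or else $h(z)>20$. In the latter case $z\in Q$, so $u(b)\ge h(z)$ and $h(b)\le20$. For $b\in M$ we have $h(b)\le30-2a$ and $h(z)\le20+a$. For $b\in L$ outside Case I, (F6) and $h(z)\le20$ give a sum of at most $49.5$. For $b\in L$ in Case I, we have $g(b)+h(z)\le35+\frac23h(z)$, and $h(z)\le20$ if $\frac{1-b}2<q_\ell$. Either line of the definition thus gives $h(b)+h(z)\le\frac{145}3-\frac a6\le50-a$.
\end{proof}

We now extend the weights to all items. A \emph{pattern} is a multiset $S=(y_1\ge\dots\ge y_r)$ of members of $\Lambda$. Its size is $\sum_iy_i$. We always abbreviate $h_i=h(y_i)$ and write $h(S)=\sum_ih_i$. Let $\omega(t)$ be the largest weight of a pattern of size at most $t$. The function $\omega$ is non-decreasing and superadditive. Moreover, $\omega\ge W$, and $\omega(\frac16)\le10$.

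The \emph{room} of a class~1 item of size $s$, and of its bin, is $1-s$. Let $\psi(t)$ be the largest value of $\omega(c)$ over the bins of $\PFFD$ that contain a class~1 item of room $c$ and a class~2 item of size at most $t$. If there is no such bin, let $\psi(t)=0$. An item of size $s$ receives the weight
\[
w(s)=\begin{cases}
\max\{\omega(s),\ \psi(s)-10\}, & s\le\frac12;\\
70-\max\{\omega(1-s),\ \psi(1-s)\}, & s>\frac12.
\end{cases}
\]

\subsubsection{The Weight of the Bins of the Algorithm}

\begin{lemma}\label{lem:small}
If $\PFFD$ has $m$ bins without class~1 items, their total weight is at least $60m-O(1)$.
\end{lemma}
\begin{proof}
We ignore the at most 16 bins of incomplete blocks. A \emph{unit} is a complete $L$-block, a complete $Q$-block, or a single bin with leader at most $\frac12$ that belongs to no block. We designate the following \emph{principal} items.
\begin{itemize}
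\item A single bin with a class $k$ leader has $k$ principal items, its first $k$ items.
\item An $L$-block has 12: the first two items of each ordinary bin and the leaders of the patient bins.
\item A $Q$-block has 30: the first three items of bins 1 to 7, the first two items of bins 8 to 11, and the third item of the bin released upon completion of the block.
\end{itemize}
Divide the units into seven groups: the $L$-blocks, the $Q$-blocks, and the single bins of each class $2,\dots,6$. Once a unit is complete, no new bin is opened until all its principal items are in place. So each of them is at least as large as the leader $y'$ of the next unit in the group, and has weight at least $h(y')$. We may therefore count each principal item of a unit with leader $y$ as having weight $h(y)$. The resulting errors telescope to $O(1)$ in each group.

We count the other items by Lemma~\ref{lem:content}. Since the leader of a block is the largest leader in it, we may apply that lemma with this leader for all bins of the block. A single bin with class $k$ leader $y$ then counts at least
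\begin{equation}\label{eq:single}
kh(y)+u(y)=60+k(h(y)-g(y)),
\end{equation}
and an $L$-block with leader $y$ counts at least
\begin{equation}\label{eq:L}
12h(y)+5u(y)+4v(y)=7\cdot60+12(h(y)-g(y)).
\end{equation}

(I)~We first show that the last terms of (\ref{eq:single}) and (\ref{eq:L}) sum to at least $-O(1)$. Say that a pass spent by an item $y$ \emph{costs} $g(y)-h(y)$, and that an unspent pass costs nothing. The terms of the exempt bins sum to minus the total cost of all passes. The only other nonzero terms belong to bins with leaders in $M$ and to $L$-blocks. It suffices to show that these cover the costs of the passes they create, up to $O(1)$ in total.

In Case II all terms and costs are zero.

In Case III each pass costs at most $\tau\le1$. A bin with leader in $M$ has the term $4\tau$. An $L$-block with leader $b$ has the term $6\tau+4\max\{v(b)-18,0\}$. If one of its late passes has positive cost, it is spent by a leader $y\le\frac{1-b}2$ with $h(y)\ge19$. Then $v(b)\ge19$, and the term is at least $6\tau+4$.

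In Case I each pass costs at most $a$, and a pass spent by an item of size at least $q_\ell$ costs $-a$. The first bin of the $\ell$-th $Q$-block is not exempt. So, with at most two exceptions, all passes usable by an item of size $q_\ell$ were spent before that bin was opened, and each of them costs $-a$. Apart from these exceptions, the passes of a bin with leader in $M$ cost $-4a$. Those of an $L$-block with leader $b$ cost $-10a$ if $\frac{1-b}2\ge q_\ell$, and at most $-6a+4a$ otherwise. These are exactly the terms in (\ref{eq:single}) and (\ref{eq:L}).

(II)~It remains to show that the $Q$-blocks count at least $660J$. Leaving aside the non-principal items of its temporary bins, the $j$-th block counts at least $30h(q_j)+7u(q_j)+4v(q_j)$. The temporary bins numbered $J+1,\dots,2J$ are never released. Number $J+j$ lies in block $\lceil\frac{J+j}2\rceil\ge j$, so it adds at least $2v(q_j)$.

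In Case III we have $v(q_j)\ge10$ for all $j$, and so $30h(q_j)+7u(q_j)+6v(q_j)=660$.

In Case II we have $v(q_j)=15$ for all $j$. The same expression equals $690$ if $u(q_j)=0$, and $645$ if $u(q_j)=15$. Suppose that $J_0$ blocks have $u(q_j)=0$. Then at least $J-2J_0$ of the released bins lie in blocks with $u(q_j)=15$. By Lemma~\ref{lem:content}(i), each of these has a fourth item of weight at least 15, which we have not counted. The total is at least
\[
690J_0+645(J-J_0)+15(J-2J_0)\ge660J.
\]

In Case I the first $\ell$ blocks have $h(q_j)=20+a$. The others have $v(q_j)=15$ and $30h(q_j)+7u(q_j)\ge30(20-a)$, and they contain $\min\{J,2(J-\ell)\}$ unreleased temporary bins. The total is at least
\[
30(20+a)\ell+\bigl(30(20-a)+60\bigr)(J-\ell)+30\min\{J,2(J-\ell)\}.
\]
This equals $660J$, both for $a=2$ with $2\ell\ge J$ and for $a=1$ with $2\ell<J$.
\end{proof}

\begin{lemma}\label{lem:big}
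If $\PFFD$ has $m$ bins with class~1 items, their total weight is at least $60m-O(1)$.
\end{lemma}
\begin{proof}
These bins come first, in a non-decreasing order of room, and they are ordinary while class~2 items arrive. Consider one of them, with room $c$. A class~2 item of size $s_0\le c$ can be packed into a later bin only if our bin already contains a class~2 item of size at least $s_0$.

Suppose that the bin contains a class~2 item $s$. Then $\psi(s)\ge\omega(c)$. The observation above gives $\psi(s)\ge\psi(c)$ as well, because earlier bins have room at most $c$. So the weight of the bin is at least $70-\psi(s)+\psi(s)-10=60$.

From now on consider only the bins without class~2 items. For such a bin, the same observation shows that $\psi(c)\le\omega(c)$ and that $\Lambda$ has no class~2 size at most $c$. Its leader has weight $70-\omega(c)$. Call the total weight of its other items its \emph{gain}. If $x>\frac13$, then $\omega(c)=0$ and we are done. So assume that Rule~1 has been applied.

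If $c\le\frac13$, a pattern of size at most $c$ has at most two members, and a second member has weight 10. The bin is ordinary, so its gain is at least $W(c)\ge\omega(c)-10$.

The remaining bins lie in the blocks of Rule~1. Consider a complete block whose first bin has room $c$. We claim that its total gain is at least $22(\omega(c)-10)$. Let $(y_1,\dots,y_r)$ be a pattern attaining $\omega(c)$. We have $r\le3$, and there is nothing to prove for $r=0$.

(i)~The case $r\in\{1,2\}$. Put $h_2=0$ if $r=1$. By Lemma~\ref{lem:content}, each of the eleven ordinary bins gains at least $h_1$, and each of the ten patient bins gains at least $2h_2$.

Let $y_1>\frac3{10}$, so that $h_1=20$. The cautious bin gains at least $2h_2$, since it still accepts $y_2$ after receiving one item. The total gain is at least $220+22h_2=22(h_1+h_2-10)$.

Let $y_1\le\frac3{10}$. The cautious bin gains at least $h_1$, and the total gain is at least $12h_1+20h_2$. This suffices if $5h_1+h_2\le110$. That inequality is clear for $r=1$ and for $y_1\le\frac14$, and otherwise it follows from (F4). Case II cannot occur with $r=2$, since then $c>\frac25$ would exceed a class~2 size in $\Lambda$.

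(ii)~The case $r=3$. Here $h_3=10$ and $y_1<\frac3{14}<\frac c2$, so no bin of the block refuses $y_1$, $y_2$, or $y_3$. Each bin therefore has a second item $z\ge y_1$. If $z+y_2\le c$, it has a third item of size at least $y_2$. If $z+y_3>c$, then $z>y_1+y_2$ and $w(z)\ge h_1+h_2$. In the remaining case $z>y_1+y_3$ and there is a third item, so the gain is at least $h_1+20$. Thus every bin gains at least $h_1+h_2=\omega(c)-10$.

This proves the claim. If the next block starts with room $c'$, the weight of our block is at least $22\bigl(60+\omega(c)-\omega(c')\bigr)$. The differences telescope, and the lemma follows.
\end{proof}

\subsubsection{The Weight of an Arbitrary Bin}

We first bound the weights of patterns. Recall that every size exceeds $\frac17$.

\begin{lemma}\label{lem:46}
A pattern $S$ of size less than $\frac23$ without class~2 members satisfies $h(S)\le46$. If it has four members and $h(S)>45$, then three of them are of class~5 and have weight 12.
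\end{lemma}
\begin{proof}
We have $r\le4$, and $r\le2$ gives $h(S)\le44$.

(i)~The case $r=3$. If $y_1\le\frac14$, then $h(S)\le45$. So let $y_1$ be of class~3.

If $y_2$ is of class~3 too, then $h_3=10$ and $3y_1+y_3<\frac54-2y_3<1$. By (F3), $h_1,h_2\le\frac{53}3$, and so $h(S)<46$. Now let $y_2\le\frac14$. If $y_3>\frac15$, then $3y_1+y_3<2-5y_3<1$, and (F3) gives $h(S)\le30.5+15$. If $y_3\le\frac15$, then $h_1\le20$, and $h(S)\le45$ unless $y_2$ is of class~4 and $y_3$ is of class~5. In that last case $y_1+y_2<\frac12$ and $y_1\in Q$, and (F4) gives $h(S)\le34+12$.

(ii)~The case $r=4$. Here $y_1\le\frac14$, $y_2\le\frac15$, and $h_4=10$. If $y_1\le\frac15$, both claims are clear. If $y_1$ is of class~4, then $y_3$ is of class~6, so $h(S)>45$ would require $h_1=15$ and $h_2=12$. The size of $S$ would then exceed $\frac{1-x}4+\frac{1-x}5+2x>\frac{47}{70}>\frac23$.
\end{proof}

\begin{lemma}\label{lem:70}
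Every pattern $S$ of size at most 1 satisfies $h(S)\le70$.
\end{lemma}
\begin{proof}
No weight exceeds 35, so we may assume $r\ge3$. We divide the proof according to the number of class~2 members.

\medskip
(I)~\emph{There is no class~2 member.} For $r=3$ we have $h(S)\le66$.

(I-a)~Let $r=4$, so that $y_4\le\frac14$. With at most one class~3 member, $h(S)\le22+45$.

With exactly two class~3 members, it suffices to show $h_1+h_2\le40$. This is clear if $a=0$. In Case I we have $y_4>\frac15$ and $y_2+y_4\le\frac12$. Then $y_2\in Q$, and $h_2\le20-a$ by (F1).

With three class~3 members, $3y_3+y_4\le1$, and (F3) gives $h_3+h_4\le22+\frac{17}{30}h_4$. If $y_4\le\frac15$, then $h(S)\le40+28.8$. Let $y_4>\frac15$. Since $y_1+y_4<\frac12$, both $y_1$ and $y_2$ lie in $Q$. Outside Case II, (F4) gives $h(S)\le66+\frac16h_4<70$. In Case II, $h(S)\le20+20+15+15$.

(I-b)~Let $r\ge5$ and $y_r\le\frac16$, so that $h_r=10$. If every member $y$ satisfies $h(y)\le\frac{60y}{1-y_r}$, then $h(S)\le60+10$. Let $y$ be a member of class $k$. If $ky+y_r>1$, the inequality holds because $h(y)\le\frac{60}k$. Otherwise $k\le 5$ and $u(y)\ge10$, and it suffices that $h(y)\le70y$. This holds in classes 5 and 4, where $h(y)\le10$ and $h(y)\le12.5$, respectively. In class~3 it holds if $y\ge0.26$, by (F3). It also holds if $v(y)\ge12$, since then $h(y)\le22-\frac{12}5-\frac73<17.5$.

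We are left with the case that some class~3 member $y<0.26$ has $v(y)<12$. Then every member of size at most $0.24$ has weight 10. Let $j$ be the number of larger members, each of weight at most 20. We have $1\le j\le3$. The number of other members is less than $7(1-0.24j)$, and hence at most $7-2j$. Thus $h(S)\le20j+10(7-2j)=70$.

(I-c)~Let $r\ge5$ and $y_r>\frac16$. Then $r=5$, $y_5$ is of class~5, and $y_2\le\frac14$. If $y_1\le\frac14$, then (F2) applies to $y_4$ and $y_5$, and $h(S)\le45+24$. Let $y_1$ be of class~3. Then $y_4$ is of class~5, and $4y_3+y_5<\frac32-3y_5<1$. So (F2) gives $h_3+h_4+h_5\le36$. It remains to see that $h_1+h_2\le34$. This is clear if $y_2\le\frac15$. Otherwise $y_1+y_2<\frac12$ gives $y_1\in Q$, and (F4) applies.

\medskip
(II)~\emph{There is exactly one class~2 member, $b=y_1$.} Then $r\le5$.

(II-a)~Let $r=3$, so that $y_3\le\frac{1-b}2$. By (F8) and (F1), we are done if $b>\frac7{20}$ or $h_2\le20$. Otherwise $y_2\in Q$ and $u(b)\ge h_2>20$, which gives $h(S)\le20+44$.

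(II-b)~Let $r=4$ and $2b+y_4>1$. Then $y_2+y_3<\frac{1-y_4}2$, and (F2) gives $h_3+h_4\le24$. If $y_2\le\frac14$, then $h_1+h_2\le45.5$ by (F5) and (F6).

Let $y_2$ be of class~3. Then $y_4<\frac16$ and $y_3<\frac15$, so $h_3+h_4\le22$. Also $3y_2+y_4<\frac{3-7y_4}2<1$, so $h_2\le\frac{53}3$. Finally, $y_2<\frac27<y_3+y_4$ gives $y_2\le\frac{1-b}2$, that is, $v(b)\ge h_2$. By (F5) and (F6),
\[
h_1+h_2\le\max\{30+h_2,\ 35.5+\tfrac23h_2\}<48.
\]

(II-c)~Let $r=4$ and $2b+y_4\le1$. Then $u(b)\ge h_4$, and (F5) and (F6) give
\begin{equation}\label{eq:14}
h_1+h_4\le\begin{cases}32+\frac12h_4, & b\le\frac25;\\[2pt] 34+\frac7{20}h_4, & b\in L.\end{cases}
\end{equation}
This is at most $39.5$, which suffices if $y_2\le\frac14$. So let $y_2$ be of class~3. Observe that
\begin{equation}\label{eq:light}
y_4>\tfrac15\quad\text{implies}\quad 3y_2+y_4<2-5y_4<1.
\end{equation}
Hence $h_2\le20$, by (F3) if $y_4>\frac15$ and by (F1) otherwise.

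Suppose that $y_3\le\frac15$. Then $h_2+h_3\le32$, and~(\ref{eq:14}) is at most 38 unless $b\in L$ and $h_4=12$. In that case $y_2<\frac35-\frac26=\frac4{15}$, and (F4) gives $h(S)\le38.2+31.6$.

Suppose next that $y_3>\frac15$ and $y_3+2y_4<\frac12$. Then $h_4=10$ and $4y_3+y_4<2-7y_4<1$. By (\ref{eq:14}) and (F2), $h(S)\le37.5+20+12.5$.

Suppose finally that $y_3>\frac15$ and $y_3+2y_4\ge\frac12$. From $b<\frac34-y_3-y_4$ we get $2b+y_3<1$. So $b<\frac25$, and $h_1+h_3\le32+\frac12h_3$ by (F5). If $y_3$ is of class~3, then $h_4=10$ and $h_2,h_3\le\frac{53}3$ as in the proof of Lemma~\ref{lem:46}, and so $h(S)\le68.5$. If $y_3$ is of class~4, then $h_1+h_3\le39.5$, and it suffices that $h_2+h_4\le30.5$. This holds if $y_4\le\frac16$, and by (F3) it holds if $3y_2+y_4\le1$. In the remaining case $y_4$ is of class~5 by~(\ref{eq:light}), and $y_2>\frac{1-y_4}3$. Then
\[
2b+y_2<\tfrac85-y_2-2y_4<\tfrac{19}{15}-\tfrac53y_4<1.
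\]
Hence $u(b)\ge h_2$, and $h(S)\le32+\frac12h_2+15+12\le69$.

(II-d)~Let $r=5$. Then $y_5<\frac16$ and $2b+y_5\le2-7y_5<1$, so $h_1\le27.5$ by (F5) and (F6). If $y_2\le\frac15$ and $y_3\le\frac16$, then $h(S)\le27.5+42$. Otherwise $b<\frac8{21}<\frac7{18}$, and $h_1\le25$ by (F7). By Lemma~\ref{lem:46} we are done unless $y_2,y_3,y_4$ are of class~5 and have weight 12. In that case each of them exceeds $\frac{1-x}5$, and so $b<\frac25(1-x)<\frac7{20}$. Thus $u(b)\ge12$, and $h(S)\le24+46$.

\medskip
(III)~\emph{There are two class~2 members.} Then $r\le4$.

(III-a)~Let $r=3$. We have $u(y_2)\ge h_3$ and $y_3\le\frac{1-y_1}2$.

Suppose that $y_3\le\frac14$. According as none, one, or both of $y_1$ and $y_2$ lie in $L$, (F5) and (F6) bound $h(S)$ by
\[
62+\tfrac12h_3,\qquad 66+\tfrac4{15}h_3,\qquad\text{or}\qquad 68+\tfrac7{60}h_3.
\]
Each is at most 70.

Suppose that $y_3$ is of class~3. Then $h_1+\frac12h_3\le40$, by (F8) if $h_3\ge20$ and by (F5) and (F6) otherwise. Since $y_2<\frac38$, (F5) gives $h_2+\frac12h_3\le30$ unless $y_2\in M$ and $\tau>0$. In that case $y_1<1-\frac7{20}-\frac14=\frac25$ lies in $M$ too, and $h(S)\le27+32+\frac12h_3\le69$.

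(III-b)~Let $r=4$. Then $y_4<\frac16$, $y_3<\frac15$, and $y_1<\frac8{21}$. So $h_1,h_2\le25$ by (F7), which suffices if $h_3=10$. If $h_3=12$, then $y_1+y_2<\frac{29}{42}$, and so $y_2<\frac7{20}$. If $\tau=0$, then $u(y_1),u(y_2)\ge12$ gives $h(S)\le24+24+22$. If $\tau>0$, then $u(y_2)\ge19$ by~(\ref{eq:tau}), and $h(S)\le25+20.5+22$.
\end{proof}

\begin{lemma}\label{lem:opt}
Any set of items of $I$ that fits in a bin has total weight at most 70 under $w$.
\end{lemma}
\begin{proof}
Call an item $s\le\frac12$ \emph{raised} if $w(s)>\omega(s)$. Raised items are of class~2.

Suppose that the set contains a class~1 item of room $c$. If no item is raised, the other items weigh at most $\omega(c)$. If an item $s$ is raised, they weigh at most $\psi(s)-10+\omega(\frac16)\le\psi(c)$. In both cases the total is at most 70.

Now suppose that there is no class~1 item. Replace each item $s$ that is not raised by a pattern attaining $\omega(s)$, and let $T$ be the union of these patterns. If no item is raised, Lemma~\ref{lem:70} applies to $T$.

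Let $s$ be raised. Then $w(s)=\omega(c)-10$, where $c$ is the room of a bin of $\PFFD$ that contains a class~2 item $s_0\le s$. No leader lies in $(s_0,c]$, because that bin would have accepted it. Hence
\begin{equation}\label{eq:raised}
W(c)\le\omega(s)<w(s)=\omega(c)-10.
\end{equation}
Let $S=(y_1,\dots,y_r)$ attain $\omega(c)$. By~(\ref{eq:raised}), $S$ has two or three members, and none is of class~2. Case II is impossible, since there we would have $c>\frac25$, $W(c)\ge30$, and $h(S)\le35$. We claim that
\begin{equation}\label{eq:24}
w(s)\le24,\qquad\text{and}\qquad w(s)>20\ \text{ implies }\ c>\tfrac5{12}.
\end{equation}
For $r=2$ we have $h(S)\le30$ unless $y_1>\frac14$ and $y_2>\frac16$. In that case $c>\frac5{12}$, and $h(S)\le34$, directly if $y_2\le\frac15$ and by (F4) otherwise. For $r=3$ we have $c>\frac37$ and $h_3=10$. If $y_1\le\frac15$, then $h(S)\le34$. Otherwise $y_2$ is of class~6 and $4y_1+y_3<2-7y_3<1$, so $h(S)\le32.5$ by (F2). This proves~(\ref{eq:24}).

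A pattern of size less than $\frac13$ has at most two members and weight at most 22. So a set with two raised items weighs at most $24+24+22$.

Finally, let $s$ be the only raised item, so that $T$ has size less than $\frac23$. If $T$ has no class~2 member, Lemma~\ref{lem:46} gives a total of at most $24+46$. Otherwise $T$ consists of a class~2 member $b$ and a pattern $T'$ of size less than $\frac13$.

(i)~The case $w(s)\le20$. If $T'$ has at most one member, then $h(T)\le50$ by (F8) or by $h(b)\le35$. If it has two, then $x<\frac16$ and $b<\frac8{21}$, and $h(T)\le25+22$ by (F7).

(ii)~The case $w(s)>20$. If $b\le c$, then $h(b)<24$ by~(\ref{eq:raised}), and $h(T)\le46$. If $b>c>\frac5{12}$, then $T'$ is empty or has a single member, which is smaller than $\frac14$. So $h(T)\le45.5$ by (F6).
\end{proof}

\subsubsection{The Upper Bound}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that $\PFFD(I)\le\frac76\cdot OPT(I)+C$ for all item sequences $I$. Moreover, $R_{\PFFD}=\frac76$.
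\end{theorem}
\begin{proof}
Let $x$ be the leader of the last bin. Deleting the items after $x$ does not change $\PFFD(I)$ and does not increase $OPT(I)$. So assume that $x$ is the last item.

If $x>\frac12$, the packing is optimal. If $x\le\frac17$, no bin refuses $x$, since only items larger than $\frac16$ are ever refused. Then every bin but the last is filled beyond $\frac67$, and $\PFFD(I)\le\frac76\cdot OPT(I)+1$. In the remaining case, Lemmas~\ref{lem:small}, \ref{lem:big}, and~\ref{lem:opt} give
\[
60\cdot\PFFD(I)-O(1)\le\sum_{s\in I}w(s)\le70\cdot OPT(I).
\]

For $12m$ items of size $\frac12$, the algorithm uses $7m$ bins while $6m$ suffice. Hence the ratio is exactly $\frac76$.
\end{proof}

\subsection{A Lower Bound for Pre-Sorted Online Algorithms}

The next theorem shows $R_{ALG}\ge\frac{52}{45}$. Its sequence has five sizes. The three smallest, taken in the proportion $1:1:3$, already give the bound $\frac{54}{47}$ of~\cite{BBG12}. The improvement comes from preceding them with two class~2 sizes. An optimal packing first pairs these items, then separates them, and finally pairs them again.

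\begin{theorem}\label{thm:lower}
For any deterministic or randomized pre-sorted online algorithm $ALG$ and any positive even integer $m$, there exists a sorted item sequence $I$ such that $OPT(I)\ge\frac m2$ and $ALG(I)\ge\frac{52}{45}\cdot OPT(I)$. The same holds if both $ALG$ and $OPT$ may pack at most $k$ items per bin, for any $k\ge5$.
\end{theorem}
\begin{proof}
Scale the capacity to 71. Consider the following five batches.
\[
\begin{array}{c|ccccc}
\text{batch} & 1&2&3&4&5\\ \hline
\text{size} & 30&26&20&15&12\\
\text{number of items} & m&m&4m&5m&12m\\
\text{weight of an item} & 8&6&4&2&1
\end{array}
\]
Let $I_i$ consist of the first $i$ batches. Clearly $OPT(I_i)\ge\frac m2$. No bin can hold six items, so a cardinality constraint with $k\ge5$ has no effect.

Pairing the items gives $OPT(I_1)\le\frac m2$ and $OPT(I_2)\le m$. For $I_3$, put two items of size 20 with each larger item, so that $OPT(I_3)\le2m$. For $I_4$ and $I_5$, use $m$ bins $(30,26,15)$. The remaining items fill $2m$ bins $(20,20,15,15)$ for $I_4$, and $4m$ bins $(20,15,12,12,12)$ for $I_5$. So $OPT(I_4)\le3m$ and $OPT(I_5)\le5m$. With $(\lambda_1,\dots,\lambda_5)=(2,2,4,3,5)$ we obtain
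\begin{equation}\label{eq:45}
\sum_{i=1}^5\lambda_i\cdot OPT(I_i)\le(1+2+8+9+25)m=45m.
\end{equation}

We claim that a bin opened in batch $i$ ends with weight at most $V_i$, where $(V_1,\dots,V_5)=(16,14,12,8,5)$.
\begin{itemize}
\item A bin opened in batch 5 has at most five items.
\item A bin opened in batch 4 has either at most four items, or five items of which at most three have size 15.
\item A bin opened in batch 3 has three, two, or one items of size 20. The remaining space is 11, 31, or 51, and holds smaller items of weight at most 0, 4, or 6.
\item A bin opened in batch 2 has two or one items of size 26. The remaining space is 19 or 45, and holds smaller items of weight at most 2 or 8.
\item A bin opened in batch 1 has space 41 beside its leader. If its second item has size 30, 26, or 20, this space holds weight at most $8+0$, $6+2$, or $4+4$. Otherwise it holds at most three items, of total weight at most 6.
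\end{itemize}

The total weight of $I_5$ is $52m$. The algorithm treats the first $i$ batches of $I_5$ as it treats $I_i$. So the expected number of bins opened in batch $i$ is $ALG(I_i)-ALG(I_{i-1})$, where $ALG(I_0)=0$. Hence
\[
52m\le\sum_{i=1}^5V_i\bigl(ALG(I_i)-ALG(I_{i-1})\bigr)=\sum_{i=1}^5\lambda_i\cdot ALG(I_i).
\]
Together with~(\ref{eq:45}), this shows that $ALG(I_i)\ge\frac{52}{45}\cdot OPT(I_i)$ for some $i$.
\end{proof}

\section{Future Work}

The best possible ratio of pre-sorted online algorithms lies in $[\frac{52}{45},\frac76]$. Which value is it? To go below $\frac76$ by our method, one would have to handle class~7 items and many patterns whose weight is now exactly 70. It is also natural to ask whether a max-min unbounded space algorithm can achieve a ratio below $\frac{52}{45}$. Such an algorithm would show that access to the smallest items helps even when space is unlimited.

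\end{document}
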